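\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ds}{(-\Delta)^s}
\newcommand{\Qad}{\mathbb{Q}_{ad}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sparse optimal control of fractional semilinear equations:\\ identification of the target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a tracking problem with an $L^1$ control cost and control constraints for a semilinear equation driven by the integral fractional Laplacian on a bounded Lipschitz domain. We ask whether the target can be recovered from sparse optimal controls when all other data are known. For a class of nonlinearities that contains $u^3$, two optimal controls with different sparsity parameters determine a bounded target in the whole domain, provided that at some point both are nonzero and strictly between the control bounds. Their supports may be arbitrarily small. For solutions with quadratic growth, one control never suffices, and no finite number does if the equation is linear, or local with a smooth nonlinearity. For $u^3$, among other nonlinearities, and two controls as above that are also nonnegative and ordered, we prove stability in the maximum norm with modulus $|\log\varepsilon|^{-\gamma}$, for perturbations of the target bounded in $C^\gamma$ and every $\gamma>0$. Under quadratic growth this modulus is optimal.
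\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, an order $s\in(0,1)$, and numbers $\lambda>0$ and $\alpha<0<\beta$. Given a \emph{target} $u_\Omega\in L^\infty(\Omega)$ and a \emph{sparsity parameter} $\mu>0$, consider the minimization of
\begin{equation}\label{eq:cost}
J(u,q)=\frac12\|u-u_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|q\|_{L^2(\Omega)}^2+\mu\|q\|_{L^1(\Omega)}
\end{equation}
over the pairs that satisfy the \emph{state equation}
\begin{equation}\label{eq:state}
\Ds u+a(u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^d\setminus\Omega,
\end{equation}
and the \emph{control constraints}
\begin{equation}\label{eq:box}
q\in\Qad:=\{v\in L^2(\Omega):\alpha\le v\le\beta\text{ a.e.}\}.
\end{equation}
Here $a$ is nondecreasing and $\Ds v(x)=C(d,s)\,\mathrm{p.v.}\int_{\R^d}(v(x)-v(y))|x-y|^{-d-2s}\dd y$.

This is the tracking case of the problem analyzed by Bersetche, Fuica, Ot\'arola, and Quero \cite{BFOQ}. In their experiment, where $a(u)=u^3$, the optimal control occupies a small part of $\Omega$. We ask how much information this sparsity discards: \emph{do the optimal controls still determine the target?} The data $\Omega,s,a,\lambda,\alpha,\beta$ and the sparsity parameters are regarded as known. Call
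\[
\cF(q):=\{x\in\Omega:q(x)\notin\{\alpha,0,\beta\}\}
\]
the \emph{free set} of $q$. For $a(u)=u^3$, our answer is the following.

\begin{enumerate}
\item \emph{Uniqueness:} Let $q_1,q_2$ be global solutions for $u_\Omega$ and $\mu_1\ne\mu_2$. If their free sets intersect, no other bounded target produces both controls, even as stationary points (Theorem \ref{thm:unique}). The two supports can lie in an arbitrarily small ball (section \ref{sec:example}).

\item \emph{Nonuniqueness:} For solutions with quadratic growth, one control does not determine the target. Nor does any finite family of controls, if $a$ is replaced by a linear function or $\Ds$ by $-\Delta$ (Theorem \ref{thm:nonunique}). Identification thus requires both fractional diffusion and nonlinearity.

\item \emph{Stability:} Suppose in item 1 that $q_1\ge q_2\ge0$. If a perturbation of the target is bounded in $C^\gamma(\bar\Omega)$ and moves the two controls by at most $\varepsilon$ in $L^2(\Omega)$, then its maximum norm is $\mathcal O(|\log\varepsilon|^{-\gamma})$ (Theorem \ref{thm:stab}). Under quadratic growth this order is attained for every $\gamma>0$ (Theorem \ref{thm:sharp}).
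\end{enumerate}

The mechanism is as follows. A control reveals its adjoint state on the free set. It does not reveal the fractional Laplacian of the adjoint state there, because that involves the unknown target. The target cancels in the difference of two adjoint equations, and unique continuation then gives the difference of the adjoint states in all of $\Omega$. For a linear equation this difference carries no further information. For a semilinear one the two adjoint equations have different potentials, and the difference determines the adjoint states themselves.

For $s=1$, sparse elliptic control goes back to Stadler \cite{St}; the semilinear theory is developed in \cite{CHW}. Inverse optimal control problems for PDEs are studied in \cite{DHMW,HW}, with emphasis on optimality conditions and algorithms for fitting parameters in the cost. In a related direction, Liimatainen and Lin \cite{LL} showed that a nonlinearity can remove the nonuniqueness in an inverse source problem when the whole Dirichlet-to-Neumann map is given.

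For $s\in(0,1)$, the use of unique continuation in inverse problems is due to Ghosh, Salo, and Uhlmann \cite{GSU}. Closest to our work are the recovery of a potential from one exterior measurement \cite{GRSU}, whose strategy of continuing and then dividing we follow, and the recovery of sources from exterior measurements \cite{Li,LinLiu}. In those problems each measurement provides Cauchy data, which a control does not. Logarithmic stability for the fractional Calder\'on problem is proved in \cite{Ru,RS1}, and is optimal there up to the exponent; see \cite{RS2}. We know of no earlier result on identifying a target from sparse optimal controls.

Section \ref{sec:prelim} collects facts on linear equations, and section \ref{sec:ocp} the properties of \eqref{eq:cost}--\eqref{eq:box} that we need. Uniqueness and nonuniqueness are treated in section \ref{sec:ident}, and stability in section \ref{sec:stab}. Section \ref{sec:example} gives an example on the unit ball.

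\section{Notation and preliminary remarks}\label{sec:prelim}

\subsection{Notation}
Functions on $\Omega$ are extended by zero. We write $\|\cdot\|_t$ for the $L^t$ norm, $(\cdot,\cdot)$ for the $L^2$ product, $\hat v$ for the Fourier transform, and $\langle x\rangle=1+|x|$. The space $\tilde H^s(\Omega)$ is the closure of $C_0^\infty(\Omega)$ in $H^s(\R^d)$. For $\gamma>0$, $C^\gamma(\bar\Omega)$ consists of the restrictions of functions in $C^\gamma(\R^d)$, with the quotient norm. The relation $A\lesssim B$ means $A\le CB$ with $C$ depending only on the data that have been fixed, and $A\approx B$ means $A\lesssim B\lesssim A$. We fix $r\in(\max\{2,d/2s\},\infty)$.

\subsection{Assumptions}
Throughout, $a\in C^2(\R)$, $a(0)=0$, $a'\ge0$, and targets belong to $L^\infty(\Omega)$. Further conditions are listed in the statements that use them.

\subsection{Fractional linear PDEs}
For $0\le V\in L^\infty(\Omega)$ put $\cL_V=\Ds+V$, and let $G_Vg\in\tilde H^s(\Omega)$ be the weak solution of $\cL_Vv=g$ in $\Omega$. The operator $G_V$ is symmetric and preserves positivity. By the comparison principle, $|G_Vg|$ is bounded by the Riesz potential of $|g|$. Hence, uniformly in $V$,
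\begin{equation}\label{eq:G}
\|G_Vg\|_2\lesssim\|g\|_2,\qquad\|G_Vg\|_\infty\lesssim\|g\|_r.
\end{equation}
We use the interior estimates of \cite[section 2]{ROS}. Let $v$ be bounded. For $\sigma<2s$, its $C^\sigma(B_{1/2})$ norm is controlled by the $L^\infty(B_2)$ norms of $v$ and $\Ds v$ together with $\int|v|\langle x\rangle^{-d-2s}\dd x$. If $\Ds v$ is locally $C^\sigma$ in an open set and $\sigma,\sigma+2s\notin\mathbb Z$, then $v$ is locally $C^{\sigma+2s}$ there.

The next estimate is standard (cf.\ \cite[section 5]{KKP}). We recall the argument because we need its scaling.

\begin{lemma}[H\"older estimate]\label{lem:holder}
There is $\theta\in(0,s)$ with the following property. Let $0<\rho\le\rho_0$, $x_0\in\R^d$, and let $v\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$ satisfy $|\Ds v|\le A$ in $\Omega\cap B_{2\rho}(x_0)$. Then, with a constant depending only on $\Omega,s,\rho_0$,
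\[
|v(x)-v(y)|\lesssim(|x-y|/\rho)^\theta\,(\|v\|_\infty+\rho^{2s}A)\qquad\forall x,y\in B_\rho(x_0).
\]
\end{lemma}
\begin{proof}
Rescale so that $\rho=1$ and $\|v\|_\infty+A\le1$. Take any boundary point in $B_{3/2}(x_0)$ as the origin. It is the vertex of an exterior cone of uniform aperture and height. Let $\omega\not\equiv1$ be a smooth function on the sphere, with values in $[1/2,1]$, that equals $1$ outside the directions of the cone. Put $\Psi(x)=|x|^\theta\omega(x/|x|)$. Outside these directions,
\[
\Ds\Psi(x)=\Ds|x|^\theta+C(d,s)\int\frac{|y|^\theta-\Psi(y)}{|x-y|^{d+2s}}\dd y\ge(c-o(1))|x|^{\theta-2s}\quad\text{as }\theta\downarrow0,
\]
with $c>0$. Fix $\theta$ small. Comparison in the intersection of the domain with a small ball gives $|v(x)|\lesssim|x|^\theta$ in $\R^d$. The interior estimate, applied on balls of radius comparable to the distance to the boundary, completes the proof.
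\end{proof}

In particular, $G_V$ maps $L^\infty(\Omega)$ boundedly into $C^\theta(\R^d)$.

\begin{proposition}[unique continuation]\label{pro:ucp}
If $v\in L^2(\R^d)$ vanishes in a ball and $\Ds v$ is a polynomial in that ball, then $v=0$.
\end{proposition}
\begin{proof}
By \cite[Theorem 1.2]{GSU}, an element of any Sobolev space $H^{t}(\R^d)$, $t\in\R$, is zero if it vanishes in a ball together with its fractional Laplacian. For large $k$ this applies to $\partial_1^kv$. Thus $\xi_1^k\hat v=0$, and $v=0$.
\end{proof}

\section{The optimal control problem}\label{sec:ocp}

Let $\cS q$ be the state of $q\in\Qad$, and let $\fj_\mu(q)=J(\cS q,q)$. With $u=\cS q$, the adjoint state is $p[q]:=G_{a'(u)}(u-u_\Omega)$. If $\tilde u=\cS\tilde q$, then
\begin{equation}\label{eq:diff}
u-\tilde u=G_V(q-\tilde q),\qquad V=\int_0^1a'(\tilde u+t(u-\tilde u))\dd t\ge0.
\end{equation}
Since $\cS0=0$, all admissible states take values in one compact interval $I$. States and adjoint states are therefore bounded in $C^\theta(\R^d)$, uniformly for $q\in\Qad$ and for targets in a bounded set. With the same uniformity, \eqref{eq:G}, \eqref{eq:diff}, and the difference of the adjoint equations give
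\begin{equation}\label{eq:lip}
\|u-\tilde u\|_2\lesssim\|q-\tilde q\|_2,\qquad\|u-\tilde u\|_\infty+\|p[q]-p[\tilde q]\|_\infty\lesssim\|q-\tilde q\|_r.
\end{equation}

\subsection{First order optimality conditions}
Global solutions exist, and every local solution satisfies
\begin{equation}\label{eq:stat}
q=\Theta_\mu(-p[q]),\qquad\Theta_\mu(t):=\Pi_{[\alpha,\beta]}\big(\lambda^{-1}\operatorname{sign}(t)(|t|-\mu)_+\big),
\end{equation}
where $\Pi_{[\alpha,\beta]}$ is the projection onto $[\alpha,\beta]$; see \cite[Theorems 4.1, 4.4, and 4.5]{BFOQ}. We call a solution of \eqref{eq:stat} \emph{stationary for $(u_\Omega,\mu)$}. Such a control belongs to $C^\theta(\R^d)$ and vanishes near $\partial\Omega$. Its free set is thus open, and nonempty unless $q=0$. Moreover,
\begin{equation}\label{eq:free}
p[q]=-\lambda q-\mu\operatorname{sign}q\quad\text{in }\cF(q).
\end{equation}

\subsection{Quadratic growth}
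Let $\bar q$ be stationary, with state $\bar u$ and adjoint state $\bar p$. For $q\in\Qad$ put $u=\cS q$, $e=q-\bar q$, and $\mathcal R=a(u)-a(\bar u)-a'(\bar u)(u-\bar u)$. Then
\begin{equation}\label{eq:rem}
u-\bar u=G_{a'(\bar u)}(e-\mathcal R),\qquad\|\mathcal R\|_1\le\tfrac12\max_I|a''|\,\|u-\bar u\|_2^2\lesssim\|e\|_2^2.
\end{equation}
By \eqref{eq:stat}, $(\bar p+\lambda\bar q)e+\mu|q|-\mu|\bar q|\ge(\mu-|\bar p|)_+|e|$ pointwise. Expanding the cost, we obtain
\begin{equation}\label{eq:expand}
\fj_\mu(q)-\fj_\mu(\bar q)\ge\frac12\|u-\bar u\|_2^2+\frac\lambda2\|e\|_2^2-(\bar p,\mathcal R)+\int_\Omega(\mu-|\bar p|)_+|e|\dd x.
\end{equation}

We say that $\bar q$ has \emph{quadratic growth} if there is $\sigma>0$ such that
\[
\fj_\mu(q)\ge\fj_\mu(\bar q)+\sigma\|q-\bar q\|_2^2\qquad\forall q\in\Qad.
\]
By \eqref{eq:expand}, this holds with $\sigma=\lambda/2$ whenever $\|\bar p\|_\infty\max_I|a''|\le1$, a criterion of the type introduced in \cite{ADH}. By \eqref{eq:G} and \eqref{eq:lip}, there is $\mathfrak m>0$, independent of $\mu$, such that the criterion is met if $\|u_\Omega\|_\infty\le\mathfrak m$ and $\lambda\|\bar q\|_2^2\le\|u_\Omega\|_2^2$. Global solutions satisfy the last inequality. Hence, for $\|u_\Omega\|_\infty\le\mathfrak m$ and every $\mu$, the global solution is unique and has quadratic growth.

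\begin{lemma}[perturbation of the target]\label{lem:pert}
Let $\bar q$ have quadratic growth for $(u_\Omega,\mu)$, and let $Z\subset\Omega$ be measurable with $\sup_Z|\bar p|<\mu$. There is $\tau>0$ with the following property. If $f\in L^\infty(\Omega)$ and $w=G_{a'(\bar u)}f$ satisfies $\|w\|_\infty\le\tau$, then every global solution $q$ for $(u_\Omega+f,\mu)$ satisfies
\[
\|q-\bar q\|_2\lesssim\|w\|_{L^2(\Omega\setminus Z)}.
\]
\end{lemma}
\begin{proof}
A convex combination of \eqref{eq:expand} and the growth inequality gives $\fj_\mu(q)-\fj_\mu(\bar q)\ge c(\|e\|_2^2+\|e\|_{L^1(Z)})$ with $c>0$. Up to a constant, the perturbed cost is $\fj_\mu(q)-(f,\cS q)$. The optimality of $q$ and \eqref{eq:rem} thus yield
\[
\fj_\mu(q)-\fj_\mu(\bar q)\le(f,u-\bar u)=(w,e-\mathcal R)\le\tau\|e\|_{L^1(Z)}+\|w\|_{L^2(\Omega\setminus Z)}\|e\|_2+C\tau\|e\|_2^2.
\]
For small $\tau$, the first and last terms can be absorbed.
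\end{proof}

\subsection{Controls with small support}
The next result provides controls to which all our theorems apply.

\begin{proposition}[small supports]\label{pro:small}
Let $0\le u_\Omega\le\mathfrak m$ and $g=G_{a'(0)}u_\Omega$. Assume that $\mu_0:=\max g>0$ and that $K=\{g=\mu_0\}$ has measure zero. For every neighborhood $O$ of $K$ there is $\mu_*<\mu_0$ such that, for $\mu_*<\mu_1<\mu_2<\mu_0$, the global solutions $q_1,q_2$ satisfy
\[
q_1\ge q_2\ge0,\qquad K\subset\cF(q_i)\subset\operatorname{supp}q_i\subset O,\quad i=1,2.
\]
\end{proposition}
\begin{proof}
Let $q_\mu$ be the global solution and $p_\mu=p[q_\mu]$. Since $p[0]=-g$, the zero control is stationary for $\mu_0$ and has quadratic growth. Thus $q_{\mu_0}=0$ and, for $\mu<\mu_0$,
\[
\tfrac\lambda2\|q_\mu\|_2^2\le\fj_{\mu_0}(q_\mu)-\fj_{\mu_0}(0)\le(\mu_0-\mu)\|q_\mu\|_1.
\]
By \eqref{eq:lip}, $p_\mu\to-g$ uniformly as $\mu\uparrow\mu_0$. For $\mu$ close to $\mu_0$, it follows that $0\le q_\mu<\beta$ and $\operatorname{supp}q_\mu\subset O$. For such $\mu$ and $\mu<\mu'\le\mu_0$, \eqref{eq:lip} and \eqref{eq:stat} give
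\[
\|p_\mu-p_{\mu'}\|_\infty\le C|O|^{1/r}\big(\|p_\mu-p_{\mu'}\|_\infty+\mu'-\mu\big),
\]
with $C$ independent of $O$. We may assume that $C|O|^{1/r}\le1/3$. Then $\|p_\mu-p_{\mu'}\|_\infty\le(\mu'-\mu)/2$, so $-p_\mu-\mu>-p_{\mu'}-\mu'$. This gives $q_\mu\ge q_{\mu'}$. The choice $\mu'=\mu_0$ gives $q_\mu>0$ on $K$.
\end{proof}

\section{Identification of the target}\label{sec:ident}

Given controls $q_i$, we write from now on
\[
u_i=\cS q_i,\qquad V_i=a'(u_i),\qquad p_i=p[q_i],\qquad D=V_1-V_2.
\]
If the target is changed to $u_\Omega+f$, the adjoint state of $q_i$ becomes $p_i-w_i$, where $w_i:=G_{V_i}f$. The perturbation $f$ cancels in the identity
\begin{equation}\label{eq:key}
\Ds(w_i-w_1)=V_1w_1-V_iw_i\quad\text{in }\Omega.
\end{equation}

\subsection{Uniqueness}

\begin{theorem}[uniqueness of the target]\label{thm:unique}
For $i=1,\dots,n$, let $q_i$ be stationary for both $(u_\Omega,\mu_i)$ and $(\tilde u_\Omega,\mu_i)$, and let $\cF(q_1)\cap\cF(q_i)\neq\emptyset$. Then $u_\Omega=\tilde u_\Omega$ in each of the following cases:
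\begin{itemize}
\item[(i)] $n=2$, $a$ is odd, $a'$ is strictly monotone on $[0,\infty)$, and $q_1\ne\pm q_2$.
\item[(ii)] $a'$ takes no value more than $n-1$ times on $I$, and the $q_i$ are pairwise distinct.
\end{itemize}
The conditions on the controls in (i) and (ii) hold automatically if the $\mu_i$ are pairwise distinct and the $q_i$ are global solutions for one of the targets.
\end{theorem}

Thus two controls suffice for $u^3$ and $\sinh u$, by (i), and for $e^u-1$, by (ii).

\begin{proof}
Put $f=\tilde u_\Omega-u_\Omega$.

\emph{Step 1.} Formula \eqref{eq:free} holds for both targets, so $w_i=0$ in $\cF(q_i)$. By \eqref{eq:key}, $w_i-w_1$ and $\Ds(w_i-w_1)$ vanish in the open set $\cF(q_1)\cap\cF(q_i)$. Proposition \ref{pro:ucp} shows that all the $w_i$ equal one function $w$. Returning to \eqref{eq:key}, we find $(V_1-V_i)w=0$ in $\Omega$.

\emph{Step 2.} Suppose that $f\ne0$. Then the continuous function $w$ has no zeros in some ball $B\subset\Omega$, and all the $V_i$ agree in $B$. The ball meets no free set. Each $q_i$ is therefore continuous on $B$ with values in $\{\alpha,0,\beta\}$, hence constant.

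In case (i), $B$ is covered by the closed sets $\{u_1=u_2\}$ and $\{u_1=-u_2\}$. In case (ii), it is covered by the sets $\{u_i=u_j\}$, $i\ne j$. One of these finitely many sets contains a ball $B'\subset B$. Thus $u_i=\varsigma u_j$ and $a(u_i)=\varsigma a(u_j)$ in $B'$ for some $i\ne j$ and $\varsigma\in\{-1,1\}$, with $\varsigma=1$ in case (ii). By the state equations, $\Ds(u_i-\varsigma u_j)=q_i-\varsigma q_j$ is constant in $B'$. A second application of Proposition \ref{pro:ucp} gives $u_i=\varsigma u_j$ everywhere. Then $q_i=\varsigma q_j$, which was excluded.

\emph{Step 3.} We prove the last assertion. For a fixed target, \eqref{eq:free} shows that a nonzero control is stationary for at most one $\mu$. Hence the $q_i$ are distinct. Suppose that $q_2=-q_1$. Then $\fj_\mu(q_1)-\fj_\mu(q_2)$ does not depend on $\mu$. It is nonpositive at $\mu_1$ and nonnegative at $\mu_2$, so it vanishes. Thus $q_1$ is a global solution for both parameters, a contradiction.
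\end{proof}

For a continuum of parameters, no overlap has to be assumed.

\begin{corollary}[analytic nonlinearities]
Let $a$ be real analytic. If $a$ is not linear, two different targets share a nonzero stationary control for at most countably many values of $\mu$. If $a$ is linear, then for every $u_\Omega$ and $\mu_*>0$ there is another target with the same stationary controls for all $\mu\ge\mu_*$.
\end{corollary}
\begin{proof}
In the first case $a''$ has finitely many zeros in $I$, so $a'$ is at most $m$-to-one on $I$ for some $m$. Choose a shared nonzero control for each $\mu$ that has one. These controls are distinct by \eqref{eq:free}. Each free set contains a rational point, and by Theorem \ref{thm:unique}(ii) each point lies in at most $m$ of these free sets.

In the second case, choose a ball $B\subset\Omega$ so close to $\partial\Omega$ that $|p[q]|\le\mu_*/2$ in $B$ for all $q\in\Qad$. Take $0\ne w\in C_0^\infty(B)$ with $|w|\le\mu_*/2$. Adding $\cL_{a'(0)}w$ to the target subtracts $w$ from every adjoint state. For $\mu\ge\mu_*$ this leaves \eqref{eq:stat} unchanged.
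\end{proof}

\subsection{Nonuniqueness}
In item (iii) below, $\Ds$ is replaced by the Dirichlet Laplacian. The bounds \eqref{eq:G} and the regularity estimates are classical in that case, so section \ref{sec:ocp} remains valid.

\begin{theorem}[nonuniqueness of the target]\label{thm:nonunique}
For $i=1,\dots,n$, let $q_i$ have quadratic growth for $(u_\Omega,\mu_i)$. Assume one of the following:
\begin{itemize}
\item[(i)] $n=1$.
\item[(ii)] $a$ is linear.
\item[(iii)] $s=1$ and $a\in C^\infty(\R)$.
\item[(iv)] $n=2$ and the compact sets $K_i=\{|p_i|\ge\mu_i\}\supset\operatorname{supp}q_i$ are disjoint.
\end{itemize}
Then there is $0\ne f\in L^\infty(\Omega)$ such that, for all small $|t|$ and all $i$, $q_i$ is the unique global solution for $(u_\Omega+tf,\mu_i)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:pert}, it suffices to find $f\ne0$ such that each $G_{V_i}f$ vanishes outside a set $Z_i$ with $\sup_{Z_i}|p_i|<\mu_i$. Fix a ball $B\Subset\Omega$, close to $\partial\Omega$, on whose closure $|p_i|<\mu_i$ for all $i$.

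\emph{Cases (i) and (ii).} There is only one potential. Take $f=\cL_{V_1}w$ with $0\ne w\in C_0^\infty(B)$, and $Z_i=B$.

\emph{Case (iii).} The controls vanish in $B$, so the operators $P_i=-\Delta+V_i$ have smooth coefficients there. We construct a common right multiple by a counting argument in the spirit of Ore \cite{Ore}. Consider
\[
Q_i\psi=\sum_{|\bk|\le k}\partial^\bk(c_{i,\bk}\psi),
\]
and write $P_i\partial^\bk v=\sum_{|\bl|\le k+2}\partial^\bl(m_{i,\bl,\bk}v)$ with smooth $m_{i,\bl,\bk}$. We have $P_iQ_i=P_1Q_1$ for all $i$ if, pointwise,
\[
\sum_\bk m_{i,\bl,\bk}c_{i,\bk}=\sum_\bk m_{1,\bl,\bk}c_{1,\bk},\qquad2\le i\le n,\quad|\bl|\le k+2.
\]
These are $(n-1)\binom{k+2+d}{d}$ homogeneous linear equations in $n\binom{k+d}{d}$ unknowns. For large $k$ there are more unknowns than equations. Near a point of $B$ where the rank is maximal, there is a smooth nonzero solution. Choose a test function $\psi$ supported there such that some $Q_i\psi\ne0$. Then $f=P_1Q_1\psi$ satisfies $G_{V_i}f=Q_i\psi\in C_0^\infty(B)$ for all $i$. In particular, $f\neq0$.

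\emph{Case (iv).} Choose neighborhoods $O_i\Subset\Omega\setminus\bar B$ of $K_i$ with disjoint closures, and $\chi\in C_0^\infty(\Omega)$ with $\chi=0$ on $O_1$ and $\chi=1$ on $O_2$. By Lemma \ref{lem:holder}, $\mathcal Kw=\chi G_{V_2}(Dw)$ defines a compact operator on $L^\infty(\Omega)$. The range of $\mathrm{Id}+\mathcal K$ has finite codimension, so $w+\mathcal Kw=\psi$ is solvable for some $0\ne\psi\in C_0^\infty(B)$. The solution is H\"older continuous and compactly supported in $\Omega$. Interior regularity for $G_{V_2}(Dw)$ then gives $w\in C^{2s+\sigma}(\R^d)$ for some $\sigma>0$. Hence $f=\cL_{V_1}w$ is bounded and nonzero. Finally, $G_{V_1}f=w$ vanishes on $O_1$, and $G_{V_2}f=w+G_{V_2}(Dw)$ vanishes on $O_2$. Take $Z_i=\Omega\setminus O_i$.
\end{proof}

\section{Stability estimates}\label{sec:stab}

To quantify the proof of Theorem \ref{thm:unique}, we need a quantitative form of unique continuation and a way to divide by $D$, which vanishes on $\partial\Omega$.

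\subsection{Auxiliary results}
The proof of the first lemma uses the classical idea of M.~Riesz \cite{Ri} of reading off moments after an inversion. The use of moments for quantitative unique continuation is developed in \cite{GFR}.

\begin{lemma}[low frequencies]\label{lem:low}
Let $B\subset B'$ be balls. There are $C,\kappa>0$ with the following property. If $v$ vanishes outside $B'$, $\|v\|_\infty\le1$, and $|v|+|\Ds v|\le\varepsilon\le1$ in $B$, then
\[
|\hat v(\xi)|\le C\varepsilon^\kappa e^{C|\xi|}\qquad\forall\xi\in\R^d.
\]
\end{lemma}
\begin{proof}
We may take $B=B_1$ and $B'=B_R$ with $R\ge2$. Put $v_0=v\mathbf 1_{B_1}$, $v_1=v-v_0$, and $\nu=d/2+s$. Since $|\hat v_0|\lesssim\varepsilon$, it suffices to estimate $\hat v_1$.

\emph{Step 1.} The function
\[
U(x,t)=\int v_1(y)\big((x-y)\cdot(x-y)+t\big)^{-\nu}\dd y
\]
is holomorphic and uniformly bounded in a fixed neighborhood of $0\in\mathbb C^{d+1}$. In the real ball $B_1$, $g=U(\cdot,0)$ satisfies $C(d,s)g=\Ds v_0-\Ds v$. Its mollification at a scale $\tau\le1/4$ is therefore $\mathcal O(\varepsilon\tau^{-2s})$ in $B_{1/4}$, and differs from $g$ there by $\mathcal O(\tau)$. Hence $|g|\lesssim\varepsilon^{1/3}$ in $B_{1/4}$. The two-constants theorem, applied in one variable at a time (cf.\ \cite[Corollary 2.8]{GFR}), gives $|g|\lesssim\delta:=\varepsilon^{\kappa_0}$ in a fixed complex neighborhood of $0$, for some $\kappa_0>0$.

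\emph{Step 2.} With the rising factorial $(\cdot)_k$, we have $\Delta^k|x|^{-2\nu}=4^k(\nu)_k(1+s)_k|x|^{-2\nu-2k}$. Thus
\[
U(x,t)=\sum_{k\ge0}\frac{(-t/4)^k}{k!\,(1+s)_k}\Delta^kg(x).
\]
Cauchy's estimates give $|\Delta^kg|\le C^{k+1}(2k)!\,\delta$, so $|U|\lesssim\delta$ in a smaller complex neighborhood of $0$. Put $y^*=y/|y|^2$ and $m_\bk=\int v_1(y)|y|^{-2\nu}(y^*)^\bk\dd y$. Then
\[
U(x,-x\cdot x)=\int v_1(y)|y|^{-2\nu}(1-2x\cdot y^*)^{-\nu}\dd y=\sum_\bk\frac{(\nu)_{|\bk|}}{\bk!}\,m_\bk\,(2x)^\bk.
\]
Since $(\nu)_{|\bk|}\ge\bk!$, Cauchy's estimates yield $|m_\bk|\le C^{|\bk|+1}\delta$.

\emph{Step 3.} Let $b=1-\tau(1-z\cdot z)$ and expand
\[
E(\tau,z):=b^{-\nu}\exp(-\mathrm i\tau\,\xi\cdot z/b)=\sum_{n\ge0}\tau^nE_n(z).
\]
Each $E_n$ is a polynomial of degree at most $2n$, and $E(1,y^*)=|y|^{2\nu}e^{-\mathrm i\xi\cdot y}$. Fix $1<\tau_1<(1-R^{-2})^{-1}$. We have $|E|\le Ce^{C|\xi|}$ in two regions:
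\begin{itemize}
\item $z$ real with $R^{-1}\le|z|\le1$, and $|\tau|\le\tau_1$;
\item $z$ in the complex unit polydisc, and $|\tau|\le1/(2d+2)$.
\end{itemize}
The first gives $|E_n(y^*)|\le Ce^{C|\xi|}\tau_1^{-n}$ on the support of $v_1$. The second bounds the coefficients of $E_n$ by $C^{n+1}e^{C|\xi|}$. Together with Step 2,
\[
|\hat v_1(\xi)|\le\sum_n\Big|\int v_1(y)|y|^{-2\nu}E_n(y^*)\dd y\Big|\lesssim e^{C|\xi|}\sum_n\min\{\tau_1^{-n},C^n\delta\}.
\]
The last sum is $\mathcal O(\delta^{\vartheta})$ for any $\vartheta\in(0,1)$ with $C^\vartheta<\tau_1^{1-\vartheta}$.
\end{proof}

The division by $D$ will rely on the following doubling condition.
\begin{itemize}
\item[(D)] $D\not\equiv0$, and there is an integer $k\ge1$ such that $|D(y)|\lesssim(1+|y-x|/\rho)^k|D(x)|$ whenever $y\in\Omega$ and $B_\rho(x)\subset\Omega$.
\end{itemize}
It implies that $D$ has no zeros in $\Omega$.

\begin{lemma}[ordered controls]\label{lem:doubling}
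Let $q_1,q_2\in\Qad$ be distinct, with $q_1\ge q_2\ge0$. If $|a''(t)|\approx t^\ell$ on $(0,\max u_1]$ for some $\ell\ge0$, then (D) holds.
\end{lemma}

The hypothesis on $a$ holds for $u^3$, $\sinh u$, and $e^u-1$. It holds for every nonlinear real analytic $a$ when $u_1$ is small, as in Proposition \ref{pro:small} with $\mu_1$ close to $\mu_0$.

\begin{proof}
We have $u_1\ge u_2\ge0$ and $|D|\approx(u_1-u_2)u_1^\ell$. By \eqref{eq:diff}, both $u_1-u_2$ and $u_1$ have the form $z=G_Vg$ with bounded $V,g\ge0$ and $g\ne0$. It suffices to show that
\begin{equation}\label{eq:harnack}
z(y)\lesssim(1+|y-x|/\rho)^{2s}z(x)\qquad\text{if }y\in\Omega,\ B_\rho(x)\subset\Omega.
\end{equation}
After reducing $\rho$ by a fixed factor, $B_\rho(x)$ carries at most half of $\int z$. Then
\[
\mathcal T:=\int_{|\zeta-x|>\rho}z(\zeta)|\zeta-x|^{-d-2s}\dd\zeta\gtrsim1.
\]

Let $\chi\in C_0^\infty(B_\rho(x))$ take values in $[0,1]$ and equal $1$ on $B_{3\rho/4}(x)$. In $B_{\rho/2}(x)$ we have $\cL_V(\chi z)\gtrsim\mathcal T$. In the same ball, the fractional Laplacian of $\Psi=(\rho^2/4-|\cdot-x|^2)_+^s$ is a constant independent of $\rho$, so $\cL_V\Psi\lesssim1$. Comparison gives $z(x)\gtrsim\rho^{2s}\mathcal T$.

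Now put $R=\rho+|y-x|$. In $\Omega\cap B_t(y)$, compare $z$ with the solution of $\Ds v=\|g\|_\infty$ in $B_t(y)$ that equals $z$ outside $B_t(y)$. The Poisson formula for the ball gives
\[
z(y)\lesssim t^{2s}+\int_{|\zeta-y|>t}\frac{t^{2s}\,z(\zeta)}{(|\zeta-y|^2-t^2)^s|\zeta-y|^d}\dd\zeta.
\]
Averaging over $t\in(2R,3R)$, we obtain
\[
z(y)\lesssim R^{2s}\Big(1+\int_{|\zeta-y|>2R}z(\zeta)|\zeta-y|^{-d-2s}\dd\zeta\Big)\lesssim R^{2s}\mathcal T,
\]
because $\rho<|\zeta-x|\le\frac32|\zeta-y|$ in the last integral. This proves \eqref{eq:harnack}.
\end{proof}

\subsection{The stability bound}

\begin{theorem}[stability]\label{thm:stab}
For $i=1,2$, let $q_i$ be stationary for $(u_\Omega,\mu_i)$. Assume that $\cF(q_1)\cap\cF(q_2)\ne\emptyset$ and that (D) holds. Let $\gamma,M>0$. If $\|f\|_{C^\gamma(\bar\Omega)}\le M$, $\tilde q_i$ is stationary for $(u_\Omega+f,\mu_i)$, and
\[
\|\tilde q_1-q_1\|_2+\|\tilde q_2-q_2\|_2\le\varepsilon,\qquad0<\varepsilon\le1/2,
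\]
then
\[
\|f\|_{L^\infty(\Omega)}\le C|\log\varepsilon|^{-\gamma}.
\]
The constant depends on $\gamma$, $M$, the unperturbed problems, and $q_1,q_2$, but not on $f$, $\tilde q_i$, or $\varepsilon$.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon$ is small. Let $w_i=G_{V_i}f$ and $\phi=w_2-w_1$. By \eqref{eq:key},
\begin{equation}\label{eq:phi}
\cL_{V_2}\phi=Dw_1\quad\text{in }\Omega.
\end{equation}
We show that $\phi$ is negligible at frequencies below $N\approx|\log\varepsilon|$. We then work at the scale on which $w_1$ stays near its maximum, and show that this scale is $\mathcal O(1/N)$.

\emph{Step 1.} The function $\tilde q_i-q_i$ is bounded in $C^\theta(\R^d)$, so $\|\tilde q_i-q_i\|_\infty\lesssim\varepsilon^{\kappa_1}$ for some $\kappa_1>0$. Fix a ball $B\Subset\cF(q_1)\cap\cF(q_2)$. For small $\varepsilon$, we have $B\subset\cF(\tilde q_i)$, and $\tilde q_i$ has the sign of $q_i$ in $B$. Let $\tilde p_i$ be the adjoint state of $\tilde q_i$ for the perturbed target. By \eqref{eq:free}, $|\tilde p_i-p_i|\lesssim\varepsilon^{\kappa_1}$ in $B$. By \eqref{eq:lip} for the perturbed target, $\|\tilde p_i-(p_i-w_i)\|_\infty\lesssim\varepsilon^{\kappa_1}$. Hence $|w_i|\lesssim\varepsilon^{\kappa_1}$ in $B$, and \eqref{eq:key} gives $|\phi|+|\Ds\phi|\lesssim\varepsilon^{\kappa_1}$ there. Also, $\|\phi\|_\infty\lesssim M$.

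Fix a Schwartz function $P$ such that $\hat P$ is supported in $B_1$ and equals $1$ near $0$. Put $P_N=N^dP(N\cdot)$. If $N=c_0|\log\varepsilon|$ with a sufficiently small fixed $c_0>0$, Lemma \ref{lem:low} gives
\begin{equation}\label{eq:lowphi}
\|P_N*\phi\|_\infty\lesssim e^{-N}.
\end{equation}

\emph{Step 2.} Let $F=\|f\|_\infty$. We may assume that $F\ge N^{-\gamma}$. Define
\[
W=\|w_1\|_\infty>0,\qquad\rho=(W/F)^{1/(2s)},\qquad\Lambda=N\rho.
\]
By \eqref{eq:G}, $\rho\lesssim1$. We claim that $F\lesssim\rho^\gamma$.

Since $\Omega$ is Lipschitz, there is $t_0>0$ such that, for $x\in\Omega$ and $t\le t_0$, some ball $B_t(y)\subset\Omega$ has $|x-y|\lesssim t$. Multiplying a bump function by a polynomial, we find $\psi\in C_0^\infty(B_t(y))$ such that $|\partial^\bk\psi|\lesssim t^{-d-|\bk|}$ and $(\pi,\psi)=\pi(x)$ for all polynomials $\pi$ of degree at most $\gamma$. Taylor's formula gives $|f(x)-(f,\psi)|\lesssim t^\gamma$, while $|(f,\psi)|=|(w_1,\cL_{V_1}\psi)|\lesssim Wt^{-2s}$. Therefore
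\[
F\le C(\rho/t)^{2s}F+Ct^\gamma.
\]
The claim follows by taking for $t$ a large fixed multiple of $\rho$. If this multiple exceeds $t_0$, it follows from $F\le M$.

It remains to prove that $\Lambda\lesssim1$. We assume that $\Lambda\ge1$.

\emph{Step 3.} Choose $x_0$ with $|w_1(x_0)|=W$. In $\Omega$, $|\Ds w_1|\lesssim F=W\rho^{-2s}$. By Lemma \ref{lem:holder}, there is a fixed $c>0$ such that $|w_1|\ge W/2$ in $B_{2c\rho}(x_0)$. In particular, this ball lies in $\Omega$. With $m=|D(x_0)|$, condition (D) gives
\[
|D(y)|\lesssim m(1+|y-x_0|/\rho)^k\ \text{ in }\Omega,\qquad|D|\gtrsim m\ \text{ in }B_{c\rho}(x_0),\qquad m\gtrsim\rho^k.
\]
Set $\varphi(x)=\phi(x_0+\rho x)/(mW\rho^{2s})$ and $\Omega'=(\Omega-x_0)/\rho$. Equation \eqref{eq:phi} becomes
\begin{equation}\label{eq:scaled}
\Ds\varphi+V\varphi=H\ \text{ in }\Omega',\qquad0\le V\lesssim1,\qquad|H(x)|\lesssim\langle x\rangle^k,\qquad|H|\gtrsim1\ \text{ in }B_c,
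\end{equation}
where $H$ is continuous. Since $mW\rho^{2s}\gtrsim\rho^{k+4s}F\ge N^{-k-4s-\gamma}$ and $\Lambda\lesssim N$, \eqref{eq:lowphi} yields
\begin{equation}\label{eq:lowvarphi}
\|P_\Lambda*\varphi\|_\infty\lesssim N^{k+4s+\gamma}e^{-N}\lesssim\Lambda^{-1}.
\end{equation}
Let $\Phi=\sup_x\langle x\rangle^{-k}|\varphi(x)|$, which is finite.

\emph{Step 4.} The weight $\langle x\rangle^k$ may grow too fast for the kernel of $\Ds$. We use \eqref{eq:lowvarphi} to control the tails. Let $T$ be smooth, with $|\partial^\bk T(x)|\lesssim\langle x\rangle^{-d-2s-|\bk|}$ for $|\bk|\le k$. We claim that
\begin{equation}\label{eq:tail}
|T*\varphi(x)|\lesssim\Phi\langle x\rangle^k+\Lambda^{-1}.
\end{equation}
Indeed, $P$ has integral one and vanishing higher moments. Taylor's formula gives
\[
|(T-T*P_\Lambda)(x)|\lesssim\langle x\rangle^{-d-2s-k}\int|P_\Lambda(y)|\,|y|^k\langle y\rangle^{d+2s+k}\dd y\lesssim\langle x\rangle^{-d-2s-k}.
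\]
Now \eqref{eq:tail} follows from $T*\varphi=(T-T*P_\Lambda)*\varphi+T*(P_\Lambda*\varphi)$.

\emph{Step 5.} Fix $\chi\in C_0^\infty(B_4)$ with $\chi=1$ on $B_3$. For $x_1\in\R^d$ put $v=\chi(\cdot-x_1)\varphi$. In $\Omega'\cap B_2(x_1)$,
\[
\Ds v(x)=\Ds\varphi(x)+C(d,s)\int\frac{1-\chi(y-x_1)}{|x-y|^{d+2s}}\,\varphi(y)\dd y.
\]
The integral equals $T*\varphi(x_1)$ for a kernel $T$ as in Step 4, with bounds uniform in $x$ and $x_1$. By \eqref{eq:scaled} and \eqref{eq:tail},
\[
\|v\|_\infty+\|\Ds v\|_{L^\infty(\Omega'\cap B_2(x_1))}\lesssim(\Phi+1)\langle x_1\rangle^k.
\]
We use Lemma \ref{lem:holder}, rescaled to $\Omega'$, for $|y|<1$, and the definition of $\Phi$ for $|y|\ge1$. This gives
\[
|\varphi(x_1)-\varphi(x_1-y)|\lesssim(\Phi+1)\langle x_1\rangle^k|y|^\theta\langle y\rangle^k\qquad\forall y\in\R^d.
\]
Integrating against $|P_\Lambda(y)|$, we find $|\varphi(x_1)-P_\Lambda*\varphi(x_1)|\lesssim(\Phi+1)\langle x_1\rangle^k\Lambda^{-\theta}$. With \eqref{eq:lowvarphi}, this shows that $\Phi\lesssim(\Phi+1)\Lambda^{-\theta}$. So either $\Lambda\lesssim1$, and we are done, or $\Phi\lesssim\Lambda^{-\theta}$.

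\emph{Step 6.} In the second case, test \eqref{eq:scaled} with a fixed $0\le\psi\in C_0^\infty(B_c)$ of integral one. The function $H$ has constant sign in $B_c$, and $\Ds\psi$ is a kernel as in Step 4. Hence
\[
1\lesssim|(H,\psi)|=|(\varphi,\Ds\psi+V\psi)|\lesssim\Phi+\Lambda^{-1}\lesssim\Lambda^{-\theta}.
\]
Thus $\Lambda\lesssim1$ in this case too, and $F\lesssim\rho^\gamma\lesssim N^{-\gamma}$.
\end{proof}

\subsection{Optimality of the bound}

\begin{theorem}[optimality]\label{thm:sharp}
Let $a\in C^\infty(\R)$. For $i=1,2$, let $q_i$ have quadratic growth for $(u_\Omega,\mu_i)$, and assume (D). Given $\gamma,M>0$, there is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there is a smooth $f$ with
\[
\|f\|_{C^\gamma(\bar\Omega)}\le M,\qquad\|f\|_{L^\infty(\Omega)}\ge c|\log\varepsilon|^{-\gamma},
\]
such that all global solutions $\tilde q_i$ for $(u_\Omega+f,\mu_i)$ satisfy $\|\tilde q_1-q_1\|_2+\|\tilde q_2-q_2\|_2\le\varepsilon$.
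\end{theorem}
\begin{proof}
Choose a ball $B\Subset\Omega$ on whose closure $|p_i|<\mu_i$ for $i=1,2$. After a translation, $B=B_{8\varrho}$. The controls vanish near $\bar B$, so $V_1$, $V_2$, and $1/D$ are smooth there by interior regularity.

\emph{Step 1.} Fix $0\ne b\in C_0^\infty(B_{1/2})$, and let $e_1$ be the first coordinate vector. For $n\in\mathbb N$ put $h=\varrho/n$ and
\[
\varphi_n(x)=\binom{2n}{n}^{-1}\sum_{|j|\le n}(-1)^j\binom{2n}{n+j}b(x-je_1),\qquad\phi=\varphi_n(\cdot/h).
\]
The function $\phi$ is uniformly bounded and supported in $B_{2\varrho}$. Being a difference of order $2n$, it is orthogonal to polynomials of degree less than $2n$. For $|x|\ge4\varrho$ and $|y|\le2\varrho$, the function
\[
\tau\mapsto(|x|^2-2\tau\,x\cdot y+\tau^2|y|^2)^{-d/2-s}
\]
is holomorphic and uniformly bounded for $|\tau|\le3/2$. Its $j$th Taylor coefficient is a polynomial of degree $j$ in $y$. Consequently,
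\begin{equation}\label{eq:exp}
|\Ds\phi(x)|\lesssim(2/3)^{2n}\qquad\text{for }|x|\ge4\varrho.
\end{equation}

\emph{Step 2.} Let $\chi\in C_0^\infty(B)$ equal $1$ on $B_{4\varrho}$, and define
\[
w=\chi D^{-1}\cL_{V_2}\phi\in C_0^\infty(B),\qquad g_n=\cL_{V_1}w\in C^\infty(\R^d).
\]
Then $G_{V_1}g_n=w$ and $\cL_{V_2}(w+\phi)=g_n+(1-\chi)\Ds\phi$. By \eqref{eq:G} and \eqref{eq:exp},
\begin{equation}\label{eq:outside}
|G_{V_i}g_n|\lesssim(2/3)^{2n}\quad\text{in }\Omega\setminus B,\qquad i=1,2.
\end{equation}

\emph{Step 3.} The $\varphi_n$ are bounded in every $C^j(\R^d)$ and converge locally uniformly to $\varphi_\infty=\sum_{j\in\mathbb Z}(-1)^jb(\cdot-je_1)$. This kind of convergence is preserved by products and by $\Ds$. In the same sense, therefore,
\[
h^{2s}w(h\,\cdot)\to D(0)^{-1}\Ds\varphi_\infty,\qquad h^{4s}g_n(h\,\cdot)\to D(0)^{-1}\Ds\Ds\varphi_\infty.
\]
The last limit is not zero. To see this, consider the smooth functions with bounded derivatives that change sign under translation by $e_1$ and tend to zero as $|(x_2,\dots,x_d)|\to\infty$. The operator $\Ds$ maps this class into itself. It is injective there, because a nonzero member attains a positive maximum, at which its fractional Laplacian is positive.

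It follows that $f_n=c_1h^{4s+\gamma}g_n$, with a small fixed $c_1>0$, satisfies $\|f_n\|_{C^\gamma(\bar\Omega)}\le M$ and $\|f_n\|_{L^\infty(\Omega)}\approx n^{-\gamma}$ for large $n$. In particular, $\|G_{V_i}f_n\|_\infty\to0$. Lemma \ref{lem:pert} with $Z=B$ and \eqref{eq:outside} give $\|\tilde q_i-q_i\|_2\lesssim(2/3)^{2n}$. We conclude by taking $n=\lceil2|\log\varepsilon|\rceil$.
\end{proof}

\section{An example}\label{sec:example}

Let $\Omega=B_1$ and $a(u)=u^3$, as in the experiment of \cite[section 7]{BFOQ}, but with any $d\ge2$ and $s\in(0,1)$. Take a constant target $u_\Omega\in(0,\mathfrak m]$. Then $G_0u_\Omega$ is a positive multiple of $(1-|x|^2)_+^s$, so Proposition \ref{pro:small} applies with $K=\{0\}$.

Given any $\varrho>0$, choose $\mu_1<\mu_2<\mu_0$ sufficiently close to $\mu_0$. The two optimal controls are supported in $B_\varrho$, and both free sets contain the origin. By Theorem \ref{thm:unique}(i), no other bounded target, radial or not, has both of them as stationary controls for these parameters. By Lemma \ref{lem:doubling} and Theorems \ref{thm:stab} and \ref{thm:sharp},
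\[
\sup\Big\{\|f\|_{L^\infty(\Omega)}:\ \|f\|_{C^\gamma(\bar\Omega)}\le M,\ \ \|\tilde q_1-q_1\|_2+\|\tilde q_2-q_2\|_2\le\varepsilon\Big\}\approx|\log\varepsilon|^{-\gamma}
\]
as $\varepsilon\to0$, for all $\gamma,M>0$. Here $\tilde q_i$ ranges over the global solutions for $(u_\Omega+f,\mu_i)$, and the constants depend on the chosen pair of controls. By Theorem \ref{thm:nonunique}, neither control alone determines the target. For $s=1$, or for $a=0$, a small constant target is not determined by any finite set of its optimal controls.

\begin{thebibliography}{99}
\bibitem{ADH} A.~Ahmad Ali, K.~Deckelnick, and M.~Hinze, \emph{Global minima for semilinear optimal control problems}, Comput. Optim. Appl., 65 (2016).
\bibitem{BFOQ} F.~Bersetche, F.~Fuica, E.~Ot\'arola, and D.~Quero, \emph{Fractional, semilinear, and sparse optimal control: a priori error bounds}, arXiv:2312.08335.
\bibitem{CHW} E.~Casas, R.~Herzog, and G.~Wachsmuth, \emph{Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional}, SIAM J. Optim., 22 (2012).
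\bibitem{DHMW} S.~Dempe, F.~Harder, P.~Mehlitz, and G.~Wachsmuth, \emph{Solving inverse optimal control problems via value functions to global optimality}, J. Global Optim., 74 (2019).
\bibitem{GFR} M.~\'A.~Garc\'ia-Ferrero and A.~R\"uland, \emph{On two methods for quantitative unique continuation results for some nonlocal operators}, Comm. Partial Differential Equations, 45 (2020); arXiv:2003.06402.
\bibitem{GRSU} T.~Ghosh, A.~R\"uland, M.~Salo, and G.~Uhlmann, \emph{Uniqueness and reconstruction for the fractional Calder\'on problem with a single measurement}, J. Funct. Anal., 279 (2020).
\bibitem{GSU} T.~Ghosh, M.~Salo, and G.~Uhlmann, \emph{The Calder\'on problem for the fractional Schr\"odinger equation}, Anal. PDE, 13 (2020).
\bibitem{HW} F.~Harder and G.~Wachsmuth, \emph{Optimality conditions for a class of inverse optimal control problems with partial differential equations}, Optimization, 68 (2019).
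\bibitem{KKP} J.~Korvenp\"a\"a, T.~Kuusi, and G.~Palatucci, \emph{The obstacle problem for nonlinear integro-differential operators}, Calc. Var. Partial Differential Equations, 55 (2016).
\bibitem{Li} X.~Li, \emph{Simultaneously reconstructing potentials and internal sources for fractional Schr\"odinger equations}, arXiv:2409.16716.
\bibitem{LL} T.~Liimatainen and Y.-H.~Lin, \emph{Uniqueness results for inverse source problems for semilinear elliptic equations}, Inverse Problems, 40 (2024).
\bibitem{LinLiu} Y.-H.~Lin and H.~Liu, \emph{Inverse problems for fractional equations with a minimal number of measurements}, arXiv:2203.03010.
\bibitem{Ore} O.~Ore, \emph{Linear equations in non-commutative fields}, Ann. of Math., 32 (1931).
\bibitem{Ri} M.~Riesz, \emph{Int\'egrales de Riemann--Liouville et potentiels}, Acta Sci. Math. (Szeged), 9 (1938).
\bibitem{ROS} X.~Ros-Oton and J.~Serra, \emph{The Dirichlet problem for the fractional Laplacian: regularity up to the boundary}, J. Math. Pures Appl., 101 (2014).
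\bibitem{Ru} A.~R\"uland, \emph{On single measurement stability for the fractional Calder\'on problem}, SIAM J. Math. Anal., 53 (2021).
\bibitem{RS2} A.~R\"uland and M.~Salo, \emph{Exponential instability in the fractional Calder\'on problem}, Inverse Problems, 34 (2018).
\bibitem{RS1} A.~R\"uland and M.~Salo, \emph{The fractional Calder\'on problem: low regularity and stability}, Nonlinear Anal., 193 (2020).
\bibitem{St} G.~Stadler, \emph{Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices}, Comput. Optim. Appl., 44 (2009).
\end{thebibliography}

\end{document}
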